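# Signed utilities for multicategory robust support vector machines: exact consistency conditions and sharp risk bounds

Claude

*Autonomous unpublished manuscript*

The robust Support Vector Machine (RSVM) limits the influence of outliers by truncating a margin loss. For $k$ classes and nonnegative utilities, Liu, Wu and He (2010) gave a truncation condition that ensures weighted Fisher consistency. For the hinge loss, it confines the truncation location to $[-1/(k-1),0]$. In this paper, we obtain a necessary and sufficient condition for each real utility matrix and each bounded non-increasing loss, without convexity or differentiability. We show that negative utilities can remove the restriction on truncation altogether. We also determine exactly when a linear excess risk bound holds, and find its best constant for the truncated cost formulation. For the hinge loss, our condition can be checked in polynomial time at each fixed truncation, while the problem with arbitrary truncation is coNP-complete.

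**Keywords and phrases:** Excess risk, Fisher consistency, Multicategory classification, Signed utility, Truncation.

## 1. INTRODUCTION

Large margin classifiers are trained with a surrogate loss but judged by the decisions they make. A basic requirement is therefore Fisher consistency: minimizing the population surrogate risk should lead to the best decision. With more than two classes, natural surrogates can fail this requirement. The hinge loss of the generalized functional margin is a well-known example (Zhang, 2004; Liu, 2007; Tewari and Bartlett, 2007).

Truncation is one remedy. Liu and Shen (2006) studied multicategory ψ-learning, which truncates at zero. Wu and Liu (2007) found a range of consistent truncation locations for unweighted classification. Wu et al. (2010) allowed class weights, and Liu, Wu and He (2010) allowed a nonnegative utility matrix. Their Theorem 3.1 is the closest predecessor of our work. Other constructions include the convex cost-weighted SVM of Lee et al. (2004) and the angle-based robust SVMs of Zhang et al. (2018). For losses that place the costs inside the margin, see Nowak-Vila et al. (2022) and Fei and Luo (2026).

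Excess risk bounds make consistency quantitative (Bartlett et al., 2006). For the unweighted loss truncated at zero, Awasthi et al. (2022) proved linear bounds, including bounds for restricted function classes. Frongillo and Waggoner (2021) proved linear bounds for all consistent convex polyhedral losses, and square-root lower bounds for smooth, locally strongly convex ones. These results do not cover the nonconvex weighted losses obtained by truncating below zero.

In this paper, we settle both consistency and the existence of linear bounds for these losses, and we allow utilities of either sign. The number $k$ in the earlier condition is replaced by an effective number of classes $\kappa$, which depends on the utility matrix. Subtracting a baseline from the utilities preserves the Bayes rule but can lower $\kappa$. For the 0–1 problem, subtracting $1/3$ makes the hinge loss consistent at every negative truncation location, for every $k$. The idea of subtracting a baseline and handling the resulting negative weights with a bounded loss appears in Zhou et al. (2017), for two treatments and a symmetric ramp loss. Its effect on multicategory truncation appears to be new.

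Section 2 recalls the weighted RSVM. Section 3 contains the main results. Computation is treated in Section 4 and examples in Section 5. We close with a discussion in Section 6 and collect the proofs in the Appendix.

## 2. WEIGHTED ROBUST SVM

### 2.1 General framework

Let $(\boldsymbol X,Y)$ be a random pair with $Y\in\{1,\dots,k\}$, $k\ge2$. Predicting class $j$ when $Y=y$ earns utility $U_{yj}\in\mathbb R$. Two equal columns of $U$ describe the same decision, so we assume that the columns are distinct.

If $p$ is the vector of conditional class probabilities at $\boldsymbol x$, then $q=U^Tp$ is the vector of expected utilities. The Bayes classes are those in $\operatorname{argmax}_j q_j$. Let $Q$ be the set of all such $q$ as $p$ ranges over the simplex. We write $q_{(1)}\ge\dots\ge q_{(k)}$ for the ordered entries, and $x^\pm=\max(\pm x,0)$.

A score vector $\mathbf f$, with $\sum_jf_j=0$, predicts a class in $\operatorname{argmax}\mathbf f$. Its generalized functional margins are $g_j(\mathbf f)=f_j-\max_{i\ne j}f_i$. We study the loss

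$$V(\mathbf f,y)=\sum_{j=1}^kU_{yj}L(g_j(\mathbf f)),\tag{1}$$

where $L$ is bounded and non-increasing, with $\inf L<L(0)$.

### 2.2 Truncation with nonnegative utilities

The main example is $L=\ell_{T_s}=\min\{\ell,\ell(s)\}$, where $s\le0$ and $\ell$ is non-increasing and bounded below. Write $H_r(u)=(r-u)^+$. The RSVM uses the hinge loss $\ell=H_1$, whose truncation is $T_s=H_1-H_s$.

**Theorem 2.1** (Liu, Wu and He, 2010, Theorem 3.1). *Let $U\ge0$ and $k>2$, and suppose that $\ell'(0)<0$ exists. Then (1) with $L=\ell_{T_s}$ is weighted Fisher consistent if*

$$\sup_{u\ge-s}\frac{\ell(0)-\ell(u)}{\ell(s)-\ell(0)}\ge k-1.\tag{2}$$

They also state that (2) is necessary for convex $\ell$. That assertion must be read as a statement about all nonnegative matrices at once. Example 2 below shows that it can fail for a given matrix.

## 3. WEIGHTED RSVM WITH SIGNED UTILITIES

### 3.1 The conditional risk

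The conditional risk is $R(\mathbf f;q)=\sum_jq_jL(g_j(\mathbf f))$. The utility regret and the least surrogate regret of predicting $j$ are

$$\delta_j(q)=q_{(1)}-q_j,\qquad \Delta_j(q)=\inf_{\mathbf f:\,j\in\operatorname{argmax}\mathbf f}R(\mathbf f;q)-\inf_{\mathbf f}R(\mathbf f;q).$$

**Definition 3.1** (Weighted Fisher consistency). The loss $V$ is *consistent* if $\delta_j(q)>0$ implies $\Delta_j(q)>0$, for all $q\in Q$ and all $j$.

This is the usual calibration form of Fisher consistency (Zhang, 2004; Tewari and Bartlett, 2007). It implies that every minimizer of $R$ predicts only Bayes classes, and it remains meaningful when no minimizer exists.

We describe the loss by

$$a(u)=L(0)-L(u),\qquad b(u)=L(-u)-L(0),\qquad u\ge0,$$

with limits $\alpha>0$ and $\beta\ge0$ as $u\to\infty$. Let $Z$ be the closure of $\{(a(u),b(u)):u\ge0\}$. It is compact and contains $(0,0)$ and $(\alpha,\beta)$. For $q\in\mathbb R^k$, put

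$$A=q_{(1)},\qquad B=q_{(2)}+\sum_{i\ge3}q_{(i)}^+,\qquad e_j=\big(\min\{q_{(2)},0\}-q_j\big)^+,$$

$$G=\max_{(a,b)\in Z}(Aa-Bb)\ge0 .$$

**Lemma 3.1.** *For every $q$ and $j$,*

$$\Delta_j=\min_{(a,b)\in Z}\big\{\delta_j(a+b)+e_j(\beta-b)+G-(Aa-Bb)\big\}.\tag{3}$$

*If $\delta_j>0$, then $\Delta_j=0$ if and only if $G=0$ and $\beta e_j=0$.*

For nonnegative weights, the reduction to the gap between the two largest scores goes back to Wu and Liu (2007) and Liu, Wu and He (2010). With signed weights, it is optimal to push classes with negative expected utility far down, except that some class must be the runner-up. This accounts for the form of $B$ and for the term $e_j$.

### 3.2 Weighted Fisher consistency

Define two indices of the loss, with $x/0=\infty$ for $x>0$:

$$\gamma_+=\sup_{Z\setminus\{0\}}a/b,\qquad\gamma_-=\sup_{Z\setminus\{0\}}b/a.$$

Define two indices of the matrix:

$$\kappa=\max_{q\in Q,\ q_{(1)}>0}\frac{\sum_jq_j^+}{q_{(1)}},\qquad \nu=\max_{q\in Q,\ q_{(1)}<0}\frac{q_{(1)}}{q_{(2)}}.\tag{4}$$

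We set $\kappa=1$ or $\nu=0$ if the corresponding set is empty. Otherwise the maxima are attained, by Lemma A.1. We have $1\le\kappa\le k$ and $0\le\nu\le1$.

Call $q$ *extremal* if it attains $\kappa$ in (4). Call $U$ *flat* if no extremal $q$ has an entry in $[0,q_{(1)})$. If $\kappa=k$, extremal vectors are constant and $U$ is flat. For $U\ge0$, the converse also holds.

**Theorem 3.1.** *If $\beta>0$, then $V$ is consistent if and only if both of the following conditions hold:*

*(C1) either $\gamma_+>\kappa-1$, or $\gamma_+=\kappa-1$ and $U$ is flat;*

*(C2) either $\gamma_->\nu$, or $\gamma_-=\nu=1$.*

*If $\beta=0$, then $V$ is consistent if and only if every nonconstant $q\in Q$ has a positive entry.*

Suppose that $L=\ell_{T_s}$, $s<0$, and $\ell'(0)<0$ exists. Then $\beta>0$ and $a(u)/b(u)\to1$ as $u\downarrow0$. Thus $\gamma_\pm\ge1$, (C2) is automatic, and consistency is equivalent to (C1). If $\ell$ is also convex, then $a(u)\le b(u)$ for $u\le-s$, so that

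$$\gamma_+=\max\{1,\alpha/\beta\}.\tag{5}$$

For the hinge loss, $\gamma_+=\max\{1,1/|s|\}$.

Theorem 2.1 is a special case. For $s<0$, condition (2) gives $\gamma_+\ge k-1\ge\kappa-1$, and equality throughout makes $U$ flat. The case $s=0$ follows from the last sentence of Theorem 3.1.

When $\gamma_+<\kappa-1$, the proof shows that failure occurs at a distribution with a unique Bayes class. It is therefore not caused by our treatment of Bayes ties.

### 3.3 Excess risk bounds

Let $\mathbf f(\cdot)$ be measurable, and let $\phi(\boldsymbol x)\in\operatorname{argmax}\mathbf f(\boldsymbol x)$ be any measurable selection. Define

$$\mathcal E_U=\sup_{\phi'}E\,U_{Y\phi'(\boldsymbol X)}-E\,U_{Y\phi(\boldsymbol X)},\qquad \mathcal E_V=E\,V(\mathbf f(\boldsymbol X),Y)-\inf_{\mathbf f'}E\,V(\mathbf f'(\boldsymbol X),Y),$$

where $\phi'$ and $\mathbf f'$ range over measurable functions. Let $c(L,U)$ be the largest $c\ge0$ such that $c\,\mathcal E_U\le\mathcal E_V$ for all distributions, all $\mathbf f$ and all $\phi$.

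**Theorem 3.2.** *Let $\beta>0$. Then $c(L,U)>0$ if and only if $V$ is consistent and $Z$ contains nonzero points $(a_+,b_+)$ and $(a_-,b_-)$ such that*

$$a_+\ge(\kappa-1)b_+,\qquad b_-\ge\nu a_-.\tag{6}$$

A consistent loss thus lacks a linear bound exactly when (C1) or (C2) holds with equality and the corresponding supremum is not attained. For truncated convex losses, there is only one such case.

**Theorem 3.3.** *Let $L=\ell_{T_s}$, where $s<0$, $\ell$ is convex and $\ell'(0)<0$ exists. Suppose that $V$ is consistent. Then $c(L,U)=0$ if and only if*

$$\kappa=2,\qquad\alpha<\beta,\qquad\text{and $\ell$ is affine in no neighborhood of }0.$$

*If this occurs and $\ell''(0)>0$ exists, then $\mathcal E_U\le M\mathcal E_V^{1/2}$ for a constant $M=M(L,U)$, and the exponent $1/2$ cannot be increased.*

In particular, a consistent hinge loss truncated below zero always has a linear bound. Under (2), so do the exponential and logistic losses truncated below zero, even at the endpoint of the permitted range. For nonnegative utilities we also have an explicit constant.

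**Proposition 3.1.** *If $U\ge0$, then $c(L,U)\ge\max_Z\{a-(\kappa-1)b\}$. Equality holds if some extremal vector has a zero entry.*

### 3.4 Construction of the utility matrix

Let $C\ge0$ be a cost matrix with zero diagonal and distinct columns. For any baselines $r_1,\dots,r_k$, the matrix

$$U_{yj}=r_y-C_{yj}\tag{7}$$

has the same Bayes rule as $C$, and $\mathcal E_U$ equals the excess cost. Liu, Wu and He (2010) take every $r_y$ to be the largest entry of $C$. The baselines do, however, affect which truncations are consistent.

**Proposition 3.2.**

*(a) For the matrices (7), $\kappa$ is nondecreasing in each $r_y$. Among the nonnegative ones, it is minimized by $r_y=\max_jC_{yj}$.*

*(b) Let $\ell$ be convex with $\ell'(0)<0$. For any real $U$, the loss is consistent for every $s<0$ if and only if $\kappa<2$, or $\kappa=2$ and $U$ is flat.*

*(c) If $U\ge0$ and at least three classes are each the unique Bayes class for some $p$, then $\kappa>2$.*

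For the problems in (c), negative utilities are therefore necessary if every truncation of such a convex loss is to be consistent. The next result shows that they are always sufficient.

**Theorem 3.4.** *Let $U=-C$ and $L=\ell_{T_s}$, with $\ell$ convex and $s<0$. Then $V$ is consistent, and*

$$c(L,-C)=\ell(s)-\ell(0)$$

*for every $k$ and every cost matrix $C$.*

For the hinge loss with $s=-1$, this loss equals

$$\sum_jC_{yj}\min\{(1+g_j(\mathbf f))^+,2\}\tag{8}$$

up to a term free of $\mathbf f$. This is a truncation of the cost formulation that Liu, Wu and He (2010, Section 3.1) set aside for computational reasons. By Theorem 3.4, its excess risk bounds the excess cost with the optimal constant one.

## 4. COMPUTATION

### 4.1 The difference convex algorithm

Signed utilities are compatible with the difference convex (DC) algorithm of An and Tao (1997). Since $g_j$ is concave and $H_r$ is convex and non-increasing, $H_r(g_j)$ is convex in $\mathbf f$. For $L=T_s$,

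$$V=\sum_j\big\{U_{yj}^+H_1(g_j)+U_{yj}^-H_s(g_j)\big\}-\sum_j\big\{U_{yj}^+H_s(g_j)+U_{yj}^-H_1(g_j)\big\}.$$

Both sums are convex and piecewise linear. With a quadratic penalty, linearizing the second sum gives a convex quadratic program at each step. This is the multicategory version of the sign splitting used by Zhou et al. (2017), and it applies in particular to (8).

### 4.2 Checking the condition

Define

$$P=\{\lambda\in\mathbb R^k:\lambda\ge0,\ U^T\lambda\le\mathbf 1\},\qquad F(\lambda)=\sum_j(U^T\lambda)_j^+.$$

Rescaling in (4) gives $\kappa=\max\{1,\max_PF\}$.

**Theorem 4.1.** *Let $L=T_s$, with $U$ and $s<0$ rational. Deciding whether $V$ is consistent is*

*(a) possible with one linear program when $U\ge0$;*

*(b) possible in polynomial time for arbitrary $U$, for each fixed $s$;*

*(c) coNP-complete when $U$ is arbitrary and $s$ is part of the input.*

## 5. EXAMPLES

**Example 1.** Consider the 0–1 problem with $k\ge3$ and $U=I-r\mathbf 1\mathbf 1^T$, where $0<r<1$. Then $q_j=p_j-r$. If $n\ge1$ entries are positive, then $nr<1$, and the ratio in (4) is at most $n$. The uniform distribution on $n$ classes attains this value. Hence

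$$\kappa=\min\{k,\lceil1/r\rceil-1\}.$$

An extremal vector has exactly $\kappa$ positive entries, all equal. A zero entry would require both $\kappa<k$ and $(\kappa+1)r<1$, which is impossible. So $U$ is flat.

If $r\ge1/3$, every $\ell$ with $\ell'(0)<0$ is therefore consistent at every $s<0$. If $r<1/3$, the hinge loss with $s<0$ is consistent exactly when $s\ge-1/(\kappa-1)$. Thus $1/3$ is the least shift that removes the restriction, whatever the number of classes.

**Example 2.** Let $U$ have unit diagonal, $U_{y1}=v$ for $y\ge2$, and zeros elsewhere, where $1/(k-1)<v<1$. Then

$$U^T\lambda=\Big(\lambda_1+v\sum_{y\ge2}\lambda_y,\ \lambda_2,\dots,\lambda_k\Big),$$

so $\kappa=1+1/v<k$. The truncated hinge loss is consistent exactly for $-v<s\le0$, a range that does not depend on $k$. If $(k-2)v\ge1$, some extremal vector has a zero entry, and Proposition 3.1 gives $c(T_s,U)=1-|s|/v$ on this range.

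For $k=3$, this is the matrix $U_{3,v}$ in the simulations of Liu, Wu and He (2010). With $v=0.8$, the location $s=-0.7$ is consistent although it violates (2).

**Example 3.** For $k\ge3$, consider the nonconvex loss

$$\ell(u)=(1-u)^++(k-2)\min\{1,(2-2u)^+\}.$$

Condition (2) requires $s\ge-1$. However, $\ell'(0)=-1$, $a(1)=k-1$ and $b(1)\le1$, so $\gamma_+\ge k-1$. The loss is consistent for every $s<0$ and every real $U$.

## 6. DISCUSSION

We have characterized consistency and linear excess risk bounds for the weighted RSVM and for all bounded monotone losses of the same form. The familiar restriction $s\ge-1/(k-1)$ for the hinge loss depends on how the decision problem is represented. It can always be removed by changing the baselines, and the DC algorithm still applies.

Our results concern population risks over all measurable functions. They do not rank the baselines in finite samples, since a baseline also changes the range and variance of the loss, and the DC algorithm need not find a global minimizer. Choosing the baselines and the truncation jointly from data is a natural next problem.

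## APPENDIX

Let $K$ be the cone generated by $Q$. Vectors with distinct entries are dense in $Q$, because each $q_i-q_j$ with $i\neq j$ is a nonzero linear form in $p$.

Call a function *piecewise linear* if it is built from linear forms by finitely many linear combinations, maxima and minima. The following comparison at finitely many generators is the device used by Frongillo and Waggoner (2021) for convex polyhedral losses.

**Lemma A.1.** *Let $\varphi,\psi\ge0$ be piecewise linear on $K$, and suppose that $\psi=0$ implies $\varphi=0$. Then $\psi\ge m\varphi$ for some $m>0$. Moreover, $\varphi/\psi$ attains its supremum on $\{\psi>0\}$ if this set is nonempty.*

*Proof.* The cone $K$ is a finite union of finitely generated cones on which both functions are linear. Generators with $\psi=0$ have $\varphi=0$. Hence $\varphi/\psi$ is at most its largest value at the remaining generators. □

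The pairs $(\varphi,\psi)=(\sum_jq_j^+,q_{(1)}^+)$ and $(q_{(1)}^-,q_{(2)}^-)$ show that the maxima in (4) are attained.

**Proof of Lemma 3.1.** Relabel so that $q_1\ge\dots\ge q_k$. Let $j\in\operatorname{argmax}\mathbf f$, let $i$ index a largest remaining score, and put $u=f_j-f_i$. Then $g_j=u$, $g_i=-u$, and $g_h=-u_h$ with $u_h\ge u$ for $h\ne i,j$. Every such choice of $i$, $u\ge0$ and $u_h\ge u$ arises from a sum-to-zero vector. We have

$$R=L(0)\sum_hq_h-q_ja(u)+q_ib(u)+\sum_{h\ne i,j}q_hb(u_h).$$

The infimum of $q_hb(u_h)$ over $u_h\ge u$ is $q_h^+b(u)-q_h^-\beta$. Also $q_ib=q_i^+b-q_i^-\beta+(\beta-b)q_i^-$. The infimum of $R$ subject to $j\in\operatorname{argmax}\mathbf f$ is therefore $L(0)\sum_hq_h+\min_ZW_j$, where

$$W_j(a,b)=-q_ja+\sum_{h\ne j}(q_h^+b-q_h^-\beta)+(\beta-b)\min_{i\ne j}q_i^-.$$

In particular, $W_1=-(Aa-Bb)-\beta\sum_{h\ge3}q_h^-$. For $j\ge2$ we have $e_j=q_j^--q_2^-$, and

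$$\begin{aligned}W_j-W_1&=\delta_ja+(q_1^+-q_j^+)b+(q_j^--q_1^-)\beta+(q_1^--q_2^-)(\beta-b)\\&=\delta_j(a+b)+e_j(\beta-b)\ \ge0.\end{aligned}$$

The unrestricted infimum is thus obtained with $j=1$, and (3) follows.

Since $0\le e_j\le\delta_j$, the expression in (3) is at least $\beta e_j$. Together with its value at the origin, this gives

$$\beta e_j\le\Delta_j\le\beta e_j+G.\tag{9}$$

Next suppose that $Aa-Bb\le N(a+b)$ on $Z$, for some $N>0$. With $w=a+b$, the expression in (3) is at least $\delta_jw+(G-Nw)^+$. Minimizing over $w\ge0$ yields

$$\Delta_j\ge\min\{\delta_jG/N,\ G\}.\tag{10}$$

If $G>0$, we may take $N=\max\{|A|,|B|\}$. The last assertion now follows from (9) and (10). □

**Proof of Theorem 3.1.** If $\beta=0$, then $G=\alpha A^+$, and the claim follows from Lemma 3.1.

Let $\beta>0$, so that $\gamma_\pm>0$. By Lemma 3.1, consistency fails at $q$ exactly when

$$G=0\quad\text{and}\quad q\text{ has an entry in }[\min\{q_{(2)},0\},A).\tag{11}$$

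There are three cases.

*Case 1: $A\ge0\ge B$.* Here $G=A\alpha+|B|\beta$. It vanishes only if $A=B=0$, and then the interval in (11) is empty. No failure occurs.

*Case 2: $B>0$.* Here $q_{(2)}>0$ and $B/A=\sum_jq_j^+/A-1\le\kappa-1$. Condition (11) says that $B/A\ge\gamma_+$ and that $q$ has an entry in $[0,A)$. This is excluded by (C1).

Conversely, if $\gamma_+<\kappa-1$, then (11) holds at any vector with distinct entries close enough to an extremal one. If $\gamma_+=\kappa-1$ and $U$ is not flat, it holds at an extremal vector that violates flatness.

*Case 3: $A<0$.* Here $B=q_{(2)}$ and $Aa-Bb=|B|b-|A|a$. Condition (11) says that $\gamma_-\le A/B<1$. This is excluded by (C2).

Conversely, if $\gamma_-<\nu$, then (11) holds at a vector with distinct entries close to one attaining $\nu$. If $\gamma_-=\nu<1$, it holds at a vector attaining $\nu$. □

For the remaining proofs we use the identity

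$$c(L,U)=\inf\{\Delta_j(q)/\delta_j(q):q\in Q,\ \delta_j(q)>0\}.\tag{12}$$

To verify it, note that the set of vectors $(L(g_j(\mathbf f)))_{j\le k}$ has a countable dense subset. The infimum in $\mathcal E_V$ can therefore be taken pointwise. This gives $\mathcal E_V\ge E\Delta_{\phi(\boldsymbol X)}$, while $\mathcal E_U=E\delta_{\phi(\boldsymbol X)}$, which proves one inequality in (12). Distributions with constant $\boldsymbol X$ prove the other.

**Proof of Theorem 3.2.** *Necessity.* Let $c=c(L,U)>0$. Consistency follows from (12).

If $\kappa=1$, take $(a_+,b_+)=(\alpha,\beta)$. Otherwise choose $q^n\in Q$ with distinct entries, $B_n>0$ and $B_n/A_n\to\kappa-1$. Let $(a_n,b_n)\in Z$ attain $G(q^n)$. The class $j$ with the second largest utility has $e_j=0$ and $\delta_j>0$, so (3) gives

$$c\,\delta_j\le\Delta_j\le\delta_j(a_n+b_n).$$

Thus $a_n+b_n\ge c$. Also $A_na_n\ge B_nb_n$, because $G\ge0$. Any limit point of $(a_n,b_n)$ is nonzero and satisfies the first inequality in (6).

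The second inequality is obtained in the same way, with $A_n<0$ and $A_n/B_n\to\nu$. If $\nu=0$, use $(\alpha,\beta)$.

*Sufficiency.* Choose the points in (6) so that the first inequality is strict if $\gamma_+>\kappa-1$, and the second is strict if $\gamma_->\nu$. Let $G_0\le G$ be the maximum of $Aa-Bb$ over these two points, $(0,0)$ and $(\alpha,\beta)$. We claim that there is a constant $M>0$ such that

$$Aa-Bb\le MG_0\,(a+b)\qquad\text{for all }q\in K,\ (a,b)\in Z.\tag{13}$$

We check this in four cases.

- If $A\ge0\ge B$, then $G_0\ge(A+|B|)\min\{\alpha,\beta\}$, while $Aa-Bb\le(A+|B|)(a+b)$.
- If $B>0$ and $\gamma_+>\kappa-1$, then $G_0\ge A\{a_+-(\kappa-1)b_+\}$, where the factor in braces is positive. Also $Aa-Bb\le A(a+b)$.
- If $B>0$ and $\gamma_+=\kappa-1$, then $a\le\gamma_+b$ on $Z$. Hence $a_+=\gamma_+b_+$ and $b_+>0$, and $Aa-Bb\le(\gamma_+A-B)b\le G_0b/b_+$.
- If $A<0$, the preceding two arguments apply with $(A,B,a,b,\kappa-1,\gamma_+)$ replaced by $(|B|,|A|,b,a,\nu,\gamma_-)$, using the point $(a_-,b_-)$.

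By consistency these cases are exhaustive, so (13) holds.

By (13), $G_0=0$ implies $G=0$. Lemma 3.1 and consistency then show that $G_0+\beta e_j=0$ implies $\delta_j=0$. Both functions are piecewise linear, so Lemma A.1 gives $G_0+\beta e_j\ge m\delta_j$ for some $m>0$.

Let $\delta_j>0$. If $\beta e_j\ge m\delta_j/2$, use (9). Otherwise $G\ge m\delta_j/2$, and we use (10) with $N=MG$. In both cases, $\Delta_j\ge\min\{m/2,1/M\}\,\delta_j$. □

**Proof of Theorem 3.3.** Put $t=-s$. Since $\ell$ is continuous, $Z=\{(a(u),b(u)):0\le u\le\infty\}$. By convexity, the point $(a(t),\beta)$ satisfies $b\ge a\ge\nu a$.

A point $(a_+,b_+)$ as in (6) exists if $\gamma_+>\kappa-1$. By (5), it also exists if $\alpha\ge\beta$, namely $(\alpha,\beta)$. The remaining case is $\alpha<\beta$ and $\kappa=2$.

In that case we need $a(u)\ge b(u)$ for some $u>0$. This is impossible for $u\ge t$. For $u<t$, convexity gives $a(u)\le b(u)$, with equality exactly when $\ell$ is affine on $[-u,u]$. Theorem 3.2 now proves the first assertion.

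Assume that we are in the exceptional case and that $\ell''(0)>0$. Then $U$ is flat, by (C1). By Taylor expansion at zero, $(b(u)-a(u))/a(u)^2$ extends to a positive continuous function on $[0,\infty]$. With $m_1,m_2,\dots$ denoting positive constants, we have

$$m_1a^2\le b-a\le m_2a^2\quad\text{on }Z.$$

Put $D=A-B$, which is nonnegative on $K$ since $\kappa=2$. Then

$$Aa-Bb=Da-B(b-a).\tag{14}$$

On $Z$ the coordinate $a$ takes every value in $[0,\alpha]$, and $D$ and $B$ are bounded on $Q$. Taking $a$ to be a small fixed multiple of $D$ gives $G\ge m_3D^2$ on $Q$.

Suppose that $D=e_j=0$. If $A\le0$, then $q_j\ge q_{(2)}=A$. If $A>0$, then $q$ is a positive multiple of an extremal vector and $q_j\ge0$, so flatness gives $q_j=A$. In either case $\delta_j=0$. Lemma A.1 therefore gives $D+\beta e_j\ge m_4\delta_j$.

Let $q\in Q$ and $\delta_j>0$. If $\beta e_j\ge m_4\delta_j/2$, then $\Delta_j\ge m_4\delta_j/2$ by (9). Otherwise $D\ge m_4\delta_j/2$, and there are two possibilities.

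- If $B>0$, then (14) allows $N=D$ in (10), so $\Delta_j\ge m_3\min\{\delta_jD,D^2\}$.
- If $B\le0$, the proof of (13) does not use $(a_+,b_+)$ and still allows $N=MG$. Hence $\Delta_j\ge\min\{\delta_j/M,m_3D^2\}$.

Since $\delta_j$ is bounded on $Q$, in all cases $\Delta_j\ge m_5\delta_j^2$. Jensen's inequality gives $\mathcal E_V\ge m_5\mathcal E_U^2$.

Finally, by flatness an extremal vector has two equal positive entries, and its other entries are negative. Approach it through vectors in $Q$ with distinct entries. For the class $j$ with the second largest utility, we eventually have $e_j=0$ and $0<\delta_j=D\to0$, while $B$ stays bounded away from zero. By (9) and (14),

$$\Delta_j\le G\le D^2/(4Bm_1)=O(\delta_j^2).$$

No exponent above $1/2$ is therefore possible. □

**Proof of Proposition 3.1.** Put $\eta=\max_Z\{a-(\kappa-1)b\}$ and let $\delta_j>0$. We have $e_j=0$, $\delta_j\le A$ and $0\le B\le(\kappa-1)A$, so $G\ge\eta A$. Inequality (10) with $N=A$ gives $\Delta_j\ge\eta\delta_j$. If $q$ is extremal and $q_j=0$, then (9) gives $\Delta_j\le G=\eta A=\eta\delta_j$. □

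**Proof of Proposition 3.2.** (a) For fixed $p$, lowering the baselines subtracts a common $d\ge0$ from the entries of $q$. If $A-d>0$, then $(q_j-d)^+/(A-d)\le q_j^+/A$ for each $j$. Summing over $j$ proves monotonicity. The matrix (7) is nonnegative exactly when $r_y\ge\max_jC_{yj}$ for all $y$.

(b) By convexity, $\beta\to\infty$ as $s\to-\infty$. By (5), $\gamma_+\ge1$ for all $s<0$, with equality when $|s|$ is large. Now apply (C1).

(c) Suppose that $\kappa\le2$. After relabeling, let $q^i\in Q$ have unique largest entry $i$, for $i=1,2,3$. At some interior point of the segment from $q^1$ to $q^2$, two entries tie for the maximum. Since $\kappa\le2$, this point has only two positive entries, and these must be entries 1 and 2. Thus $q^1$ and $q^2$ are supported on $\{1,2\}$.

The same argument for the other pairs shows that each $q^i$ is supported on $\{i\}$. Some convex combination of these vectors has three equal positive entries. This gives $\kappa\ge3$, a contradiction. □

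**Proof of Theorem 3.4.** Put $t=-s$. Convexity and $\alpha>0$ imply $\beta=\ell(s)-\ell(0)>0$. On $[0,t]$, the function $b(u)-a(u)=\ell(u)+\ell(-u)-2\ell(0)$ is nondecreasing. On $[t,\infty)$, it equals $\beta-a(u)$ and is non-increasing. Hence $b-a\le\beta-a(t)$ on $Z$.

Every $q\in Q$ is nonpositive, so $A\le0$, $B=q_{(2)}$, and $e_j=\delta_j-(A-B)$ whenever $\delta_j>0$. Also $G\ge Aa(t)-B\beta$. Substitution shows that the expression in (3) is at least

$$\beta\delta_j+\delta_ja+|A|\{\beta-a(t)-(b-a)\}\ \ge\ \beta\delta_j.$$

This proves consistency and $c(L,-C)\ge\beta$.

For the reverse inequality, concentrate $p$ on a label whose row of $C$ is nonconstant. Then $A=0$ and $G=|B|\beta$. For any $j$ with $\delta_j>0$, (9) gives $\Delta_j\le\beta(e_j+|B|)=\beta\delta_j$. □

**Proof of Theorem 4.1.** Here consistency is equivalent to (C1), with $\gamma_+=\max\{1,1/|s|\}$.

(a) For $U\ge0$, the function $F$ is linear on $P$, and flatness is equivalent to $\kappa=k$. So it suffices to compute $\max_PF$.

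For (b) and (c), we first show that (C1) fails if and only if $P$ has a vertex $v$ such that

$$F(v)>1+\gamma_+,\quad\text{or}\quad F(v)=1+\gamma_+\text{ and }U^Tv\text{ has an entry in }[0,1).\tag{15}$$

At a nonzero vertex, the largest entry of $U^Tv$ is 1. Thus (15) implies that (C1) fails.

Conversely, suppose that (C1) fails. Take an extremal vector, chosen to violate flatness if $\kappa=1+\gamma_+$, and rescale it to $q=U^T\lambda$ with $\lambda\in P$ and $q_{(1)}=1$. Since $P$ contains no line, we can write $\lambda=\sum_iw_iv_i+d$. Here the $v_i$ are vertices, the $w_i$ are positive and sum to one, and $U^Td\le0$. For each $j$,

$$q_j^+\le\Big(\sum_iw_i(U^Tv_i)_j\Big)^+\le\sum_iw_i(U^Tv_i)_j^+.\tag{16}$$

Summing gives $\kappa\le\sum_iw_iF(v_i)\le\kappa$. So every $F(v_i)=\kappa$, and equality holds throughout (16).

If no $v_i$ satisfied (15), then $\kappa=1+\gamma_+$ and each $(U^Tv_i)_j$ would be either 1 or negative. For fixed $j$, equality in (16) prevents both possibilities from occurring. Hence each $q_j$ would be 1 or negative, contrary to the choice of $q$.

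(b) Put $N=\lfloor\gamma_+\rfloor+2$. For each set of $N$ columns, test by linear programming whether some $\lambda\in P$ has $(U^T\lambda)_j=1$ on that set. If so, then $\kappa\ge N>1+\gamma_+$, and the loss is inconsistent.

Otherwise every vertex has fewer than $N$ tight column constraints. Each nonzero vertex is then determined by a nonsingular square submatrix of $U$ of order less than $N$. We can enumerate these $k^{O(N)}$ candidates and test feasibility and (15).

(c) A vertex satisfying (15) has polynomial bit length and certifies inconsistency. So the problem is in coNP.

For hardness, we use the NP-completeness of deciding whether a simple graph has a cut with at least $h$ edges (Garey et al., 1976), and the standard encoding of a maximum cut as a convex maximum over a cube. Given a graph with $n\ge2$ vertices and edge set $E$, and an integer $h\ge1$, consider the $k=2n+2|E|$ distinct linear forms

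$$\pm x_i\quad(1\le i\le n),\qquad\pm(x_i-x_j)/2\quad(\{i,j\}\in E).$$

Let the rows of $U$ list the values of these forms at the $2n$ signed unit vectors, repeating rows to make $U$ square. The vectors $U^T\lambda$ with $\lambda\ge0$ are then exactly the lists of values at points $x\in\mathbb R^n$. The constraint $U^T\lambda\le\mathbf 1$ means $x\in[-1,1]^n$. A convex function attains its maximum over the cube at a vertex, so

$$\kappa=\max_{x\in[-1,1]^n}\Big\{\sum_i|x_i|+\frac12\sum_{\{i,j\}\in E}|x_i-x_j|\Big\}=n+\text{(maximum cut size)}.$$

Set $s=-1/(n+h-3/2)$. Then $\gamma_+=n+h-3/2$ is not an integer, and (C1) fails exactly when the maximum cut has at least $h$ edges. □
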